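\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\argmin}{\operatorname{arg\,min}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\title{The mean modulus of continuity of the adjusted normal cone operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castellani and Giuli proved that the normal cone operator to the adjusted sublevel sets of a quasiconvex function has a globally defined upper semicontinuous base. We ask how continuous such a base can be, and we answer in $\R^n$. The mean square oscillation of the normalized operator on balls of radius $r$ is at most $Cr$, with $C$ independent of the function. As an application, we determine the Besov spaces which contain the unit normal field of every continuous quasiconvex function. The borderline spaces are $B^{1/2}_{p,4}$ for $1\le p<2$ and $B^{1/p}_{p,\infty}$ for $2\le p<\infty$, and no other choice of base does better.
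\end{abstract}

\noindent\emph{Keywords:} Normal operator, Quasiconvexity, Modulus of continuity, Besov space

\section{Introduction}

In quasiconvex optimization, normal cones to sublevel sets replace the subdifferential. Their continuity was studied in \cite{BC}. The adjusted normal operator $N^a$, which is both quasimonotone and cone upper semicontinuous, was introduced in \cite{AH}. In $\R^n$, the convex hull $A(x)$ of the unit vectors of $N^a(x)$ is an upper semicontinuous base \cite{AC}, and Castellani and Giuli \cite{CG} constructed an upper semicontinuous base in every Banach space. Conditions for a quasimonotone operator to be generically single-directional are given in \cite{AE}.

These results are qualitative. For a convex function more is known, since its subdifferential has locally bounded variation \cite{AA}. It is therefore natural to ask whether the upper semicontinuity of the base comes with a rate. We know of no earlier result of this kind.

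Corners of the sublevel sets rule out a uniform rate at every point, so we measure continuity in the mean. Theorem \ref{th:main} states that, on the unit ball $B$ of $\R^n$,
$$\int_B\big(\diam A(x+rB)\big)^2\,dx\le Cr,$$
where $C$ depends only on $n$. In particular, the inclusion $A(x+rB)\subseteq A(x)+\varepsilon B$ fails on a subset of $B$ of measure at most $Cr/\varepsilon^2$. The proof rests on a telescoping property of the chords of nested convex sets.

We then show that in $L^p$, $p<2$, the rate $\sqrt r$ cannot be attained at many scales: the ratios between the modulus of continuity and $\sqrt r$ at dyadic scales form an $\ell^4$ sequence (Theorem \ref{th:four}). The exponent $4$ is optimal (Theorem \ref{th:example}). Together, these facts give the exact Besov regularity of the operator (Theorem \ref{th:besov}). The exponent $4$ was first found by Naor and Young \cite{NY} in a problem on the Heisenberg group; Remark \ref{rem} explains the connection.

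We close the introduction with notation. Throughout, $n\ge2$, $\Sp$ is the Euclidean unit sphere, $U(x,r)$ is the open ball, and $|E|$ is the Lebesgue measure of $E$. Constants $C$ depend only on $n$ and, where it occurs, on $p$. We write $\osc(v,U)$ for the diameter of the essential range of $v$ on $U$. This quantity and the $L^p$ norms are lower semicontinuous under almost everywhere convergence. By Fatou's lemma, our upper bounds thus pass to almost everywhere limits.

Write $z=(x,y)\in\R^{n-1}\times\R$. A \emph{profile} is a smooth convex function $g:\R^n\to\R$ with $\sup g_y<0$ and $|g_{x_i}|\le-g_y$ for all $i$. Its \emph{slope} is
$$P=-\nabla_xg/g_y\in[-1,1]^{n-1}.$$
The level set of $g$ through $z$ is the graph of a smooth convex function $\phi_z:\R^{n-1}\to\R$, called a \emph{leaf}, and $\nabla\phi_z(x)=P(z)$. Distinct leaves are strictly ordered. For a locally Lipschitz function $u$ on $\R^2$ we put
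$$\kappa[u]=u_x+uu_y.$$
The slope of a planar profile satisfies $\kappa[P](z)=\phi_z''(x)\ge0$.

\section{The result}

For $f:\R^n\to\R\cup\{+\infty\}$ let $S_\lambda=\{f\le\lambda\}$, $S^<_\lambda=\{f<\lambda\}$ and $\Omega=\R^n\setminus\argmin f$.

\begin{Definition}[\cite{AH}]
For $x\in\Omega$ put $\rho_x=\dist(x,S^<_{f(x)})$ and
\begin{align*}
S^a(x)&=\{y\in S_{f(x)}:\dist(y,S^<_{f(x)})\le\rho_x\},\\
N^a(x)&=\{u\in\R^n:\langle u,y-x\rangle\le0\text{ for all }y\in S^a(x)\}.
\end{align*}
\end{Definition}

We call $f$ \emph{admissible} if it satisfies the hypotheses of \cite[Theorem 3]{CG}: it is proper, quasiconvex and lower semicontinuous, and every $x\in\Omega$ admits $\lambda<f(x)$ with $\inte S_\lambda\neq\emptyset$. Real-valued continuous quasiconvex functions are admissible.

For admissible $f$, the set $\Omega$ is open and $S^a(x)$ is closed and convex with nonempty interior. The point $x$ lies on its boundary, since it is not interior to the closed $\rho_x$-neighbourhood of the convex set $S^<_{f(x)}$. Hence $N^a(x)\ne\{0\}$. For $x,y\in\Omega$ we have $y\in S^a(x)$ exactly when $(f(y),\rho_y)\le(f(x),\rho_x)$ lexicographically. Thus the sets $S^a(x)$ are totally ordered by inclusion, and $y\in S^a(x)$ implies $S^a(y)\subseteq S^a(x)$.

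Define
$$\omega(x,r)=\diam\big(\Sp\cap N^a(\Omega\cap U(x,r))\big),$$
with $\diam\emptyset=0$. Convex hulls preserve diameters, so this is also the diameter of $A(\Omega\cap U(x,r))$.

\begin{Theorem}\label{th:main}
For every admissible $f$ and every $r>0$,
$$\int_B\omega(x,r)^2\,dx\le Cr.$$
\end{Theorem}

By scaling, the integral over any ball of radius $R$ is at most $CR^{n-1}r$. Two lemmas reduce the theorem to profiles. The first is in the spirit of the classical approximation of convex preferences by concavifiable ones \cite{Ka}.

\begin{Lemma}\label{l:approx}
Let $f$ be admissible.
\begin{enumerate}
\item[(i)] For almost every $x\in\Omega$, the set $N^a(x)\cap\Sp$ is a single point $\nu(x)$.
\item[(ii)] There are smooth strongly convex functions $f_j$ on $\R^n$ such that $\nabla f_j/|\nabla f_j|\to\nu$ almost everywhere in $\Omega$.
\item[(iii)] If $U\subseteq\Omega$ is open, then $\diam(\Sp\cap N^a(U))\le2\osc(\nu,U)$.
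\end{enumerate}
\end{Lemma}

\begin{proof}
(i) If $N^a(x)$ contains distinct unit vectors $u,u'$, there are $v\in\mathbb Q^n$ and $m\in\mathbb N$ with $\langle u,v\rangle>1/m$ and $\langle u',v\rangle<-1/m$. Let $E$ be the set of such $x$ for fixed $v,m$. If $x,y\in E$ and $y-x$ belonged to the open cone generated by $U(v,1/m)$, then $y\notin S^a(x)$ and $x\notin S^a(y)$, which is impossible. Hence the closure of $E$ meets each line parallel to $v$ at most once, and it is null by Fubini's theorem.

(ii) Let $(x_l)$ be dense in $\Omega$. Arrange $S^a(x_1),\dots,S^a(x_m)$ as $D_1\subseteq\dots\subseteq D_m$ and put $g_m=\sum_{i=1}^m m^i\dist(\cdot,D_i)$. Fix $x$ as in (i) and outside the boundaries of all the sets $S^a(x_l)$.

If $x_l\in\inte S^a(x)$, then $x\notin S^a(x_l)$, since otherwise $x_l$ would be interior to $S^a(x_l)$. So for large $m$ there is a last index $i$ with $x\notin D_i$. The gradient $u_m$ of $\dist(\cdot,D_i)$ at $x$ is a unit vector, and
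$$|m^{-i}\nabla g_m(x)-u_m|\le 1/(m-1).$$
Moreover $\langle u_m,x_l-x\rangle\le0$ whenever $l\le m$ and $x_l\in\inte S^a(x)$, because then $x_l\in D_i$. The points $x_l\in\inte S^a(x)$ are dense in a neighbourhood of $x$ in $S^a(x)$. Therefore all cluster points of $(u_m)$ lie in $N^a(x)$, and $\nabla g_m(x)/|\nabla g_m(x)|\to\nu(x)$. It remains to mollify $g_m$, add $\varepsilon|\cdot|^2$, and take a diagonal sequence.

(iii) We may assume $U\ne\emptyset$ and $\theta=\osc(\nu,U)<1$. Take $u_0$ in the essential range of $\nu$ on $U$. The cone $\Gamma$ generated by $\Sp\cap(u_0+\theta B)$, with the origin included, is closed and convex. It suffices to prove $N^a(U)\subseteq\Gamma$.

Otherwise there are $y\in U$, $u\in N^a(y)$ and $v$ such that $\langle u,v\rangle>0$ and $\langle\cdot,v\rangle\le0$ on $\Gamma$. Fix $t>0$ with $y+tv\in U$. For $y'\in\inte S^a(y)$ near $y$, the point $x=y'+tv$ belongs to $U\setminus S^a(y)$. Then $y'\in\inte S^a(x)$, so $\langle\nu(x),v\rangle>0$ wherever $\nu(x)$ is defined. These points $x$ fill a nonempty open set, contradicting $\nu\in\Gamma$ almost everywhere in $U$.
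\end{proof}

As in \cite{AH,CG}, we next cut the cones with a hyperplane. The partition of unity is taken on the sphere, so that it does not depend on $f$.

Cover $\Sp$ by finitely many open caps of angular radius $\pi/8$ with centres $u_\alpha$. Take a smooth subordinate partition of unity $(\lambda_\alpha)$ and put $F_\alpha(u)=\lambda_\alpha(u)u$, so that $\sum_\alpha F_\alpha(u)=u$. For each $\alpha$, fix a basis $v_{\alpha,1},\dots,v_{\alpha,n}$ of unit vectors within angle $\pi/8$ of $-u_\alpha$. In orthonormal coordinates with last axis $v_{\alpha,l}$, the map $F_\alpha$ is supported in the interior of the cone
$$\Lambda=\{(a,b)\in\R^{n-1}\times\R:\max_i|a_i|\le-b\}.$$
Hence the Lipschitz map $\tilde F(\xi)=F_\alpha\big((\xi,-1)/\sqrt{1+|\xi|^2}\big)$ vanishes on the boundary of $[-1,1]^{n-1}$.

\begin{Lemma}\label{l:chart}
Let $f$ be smooth and strongly convex and let $\nu=\nabla f/|\nabla f|$. In each of these coordinate systems, there are slopes $P_j$ of profiles such that $\tilde F(P_j)\to F_\alpha(\nu)$ almost everywhere.
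\end{Lemma}

\begin{proof}
The cone $K=\{(x,y):y\ge\sum_i|x_i|\}$ has polar $\Lambda$. The function $g(z)=\min_{k\in K}f(z-k)$ is convex and differentiable. If $k$ is the minimizer, then
$$\nabla g(z)=\nabla f(z-k)\in\Lambda\cap k^\perp.$$
Thus $\nabla g(z)=\nabla f(z)$ when $\nabla f(z)\in\inte\Lambda$, and $\nabla g(z)\in\partial\Lambda$ otherwise.

Consider the slope of $g+\varepsilon(x_1-y)$ as $\varepsilon\downarrow0$. In the first case it tends to $-\nabla_xf/f_y$. In the second it tends to a boundary point of $[-1,1]^{n-1}$, even when $\nabla g(z)=0$. Its image under $\tilde F$ therefore tends to $F_\alpha(\nu(z))$ wherever $\nabla f(z)\neq0$. The mollifications of $g+\varepsilon(x_1-y)$ are profiles, and a diagonal sequence completes the proof.
\end{proof}

The main estimate concerns approximate normals in the plane. Let $Q=[-2,2]^2$. For a planar profile and $z=(x,y)\in Q$, define
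$$\delta(z,\xi)=\max_{|s|\le3}\big(y+\xi(s-x)-\phi_z(s)\big).$$
This is the depth of the cap cut from the sublevel set by the line of slope $\xi$ through $z$.

\begin{Lemma}\label{l:cap}
For $0<H\le1$, the intervals $J(z,H)=\{\xi:\delta(z,\xi)\le H\}$ satisfy
$$\int_Q|J(z,H)|^2\,dz\le CH.$$
\end{Lemma}

\begin{proof}
The function $\delta(z,\cdot)$ is convex and nonnegative, vanishes only at $P(z)$, and is at least $|\xi|-1$. Let $\xi_H(z)$ be the right endpoint of $J(z,H)$. It is concave and increasing in $H$, is at most $1+H$, and tends to $P(z)$ as $H\downarrow0$. We shall prove
\begin{equation}\label{e:dyadic}
\int_Q(\xi_{4H}-\xi_{2H})^2\,dz\le CH,\qquad 0<H\le1.
\end{equation}
Summing the $L^2$ norms over dyadic scales then gives $\|\xi_H-P\|_{L^2(Q)}\le C\sqrt H$. The reflection $x\mapsto-x$ handles the left endpoint.

For $\xi>P(z)$, the set $\{s\in[-3,3]:\phi_z(s)\le y+\xi(s-x)\}$ is an interval $[x,x+c]$ with $c=c(z,\xi)>0$. Testing $\delta(z,\xi_{4H})$ at $s=x+c$ gives $(\xi_{4H}-\xi)c\le4H$. Concavity gives $\xi_{4H}-\xi_{2H}\le2(\xi_{2H}-\xi_H)$. Consequently
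$$(\xi_{4H}-\xi_{2H})^2\le8H\int_{\xi_H}^{\xi_{2H}}\frac{d\xi}{c(z,\xi)}.$$
By Fubini's theorem, \eqref{e:dyadic} follows if, for each $\xi\in[-1,5]$,
\begin{equation}\label{e:chord}
\int_E\frac{dz}{c(z,\xi)}\le C,\qquad E=\{z\in Q:P(z)<\xi,\ H\le\delta(z,\xi)\le2H\}.
\end{equation}

Fix $\xi$. The leaves are $1$-Lipschitz, strictly ordered, depend continuously on the level, and fill the plane. So for each $\beta\in\R$ exactly one leaf $\phi^\beta$ satisfies $\min_{|s|\le3}(\phi^\beta(s)-\xi s)=\beta$, and $\phi^\beta$ increases with $\beta$. Put
$$I(\beta,h)=\{s\in[-3,3]:\phi^\beta(s)-\xi s\le\beta+h\},\qquad L(\beta)=\log|I(\beta,H)|.$$
Since $\phi^\beta(s)-\xi s$ is convex and $6$-Lipschitz,
$$|I(\beta,2H)|\le2|I(\beta,H)|,\qquad H/6\le|I(\beta,H)|\le6.$$

Consider the points $z\in E$ on the line $y=\xi x+b$. The leaf through such a point has parameter $b-\delta(z,\xi)\in[b-2H,b-H]$. Hence
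$$I(b-H,H)\subseteq[x,x+c(z,\xi)]\subseteq I(b-2H,2H).$$
If $s_0$ is the right endpoint of $I(b-H,H)$, then
$$|I(b-H,H)|\le s_0-x\le c(z,\xi)\le|I(b-2H,2H)|.$$
Integrating in $x$ over these points, we obtain
$$\int\frac{dx}{c}\le\int\frac{dx}{s_0-x}\le\log\frac{|I(b-2H,2H)|}{|I(b-H,H)|}\le\log2+L(b-2H)-L(b-H).$$
Only lines with $|b|\le12$ meet $Q$. When we integrate over $b\in[-12,12]$, the last two terms cancel except on two intervals of length $H$. The integral in \eqref{e:chord} is therefore at most $24\log2+H\log(36/H)$, which is bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $\omega\le2$, we may assume $H=2\sqrt n\,r\le1$. By Lemmas \ref{l:approx} and \ref{l:chart}, it suffices to prove
$$\int_B\osc(P,U(z,r))^2\,dz\le Cr$$
for the slope $P$ of a profile.

Let $z=(x,y)\in B$, $\bar z=(x,y+\sqrt n\,r)$ and $z'=(x',y')\in U(z,r)$. Let $\ell$ be the affine function tangent to $\phi_{z'}$ at $x'$. As $|P|\le\sqrt{n-1}$, both $\phi_{z'}(x)$ and $\ell(x)$ differ from $y$ by at most $\sqrt n\,r$. Therefore
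$$\ell\le\phi_{z'}\le\phi_{\bar z},\qquad \ell(x)\ge\phi_{\bar z}(x)-H.$$
Restrict the profile to the plane through $\bar z$ parallel to the axes $x_i$ and $y$. These inequalities show that the $i$th component of $P(z')$ lies in the interval $J(\bar z,H)$ of the restricted profile. The length of this interval thus bounds the oscillation of that component on $U(z,r)$. Lemma \ref{l:cap} and Fubini's theorem give the estimate.
\end{proof}

\section{An application}

We now determine the Besov regularity of the unit normal field. For $1\le p<\infty$ put
$$w_p(r)=\sup_{|h|\le r}\Big(\int_{B\cap\Omega\cap(\Omega-h)}|\nu(x+h)-\nu(x)|^p\,dx\Big)^{1/p}.$$
Theorem \ref{th:main}, H\"older's inequality and $|\nu|=1$ give
\begin{equation}\label{e:wp}
w_p(r)\le Cr^{\min\{1/2,\,1/p\}}.
\end{equation}
For $p<2$ this can be improved.

\begin{Theorem}\label{th:four}
If $1\le p<2$, then every admissible $f$ satisfies
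$$\int_0^1\Big(\frac{w_p(r)}{\sqrt r}\Big)^4\frac{dr}r\le C.$$
\end{Theorem}

We need two lemmas. Write $\Delta_hu(x,y)=u(x,y+h)-u(x,y)$. The first lemma starts from an identity of K\'arm\'an--Howarth--Monin type; such identities were used for the Burgers equation in \cite{GJO}.

\begin{Lemma}\label{l:burgers}
If $u$ is Lipschitz with compact support in $\R^2$, then
$$\int_0^\infty\sup_{0<h\le r}\|\Delta_hu\|_4^4\,\frac{dr}{r^3}\le C\|\kappa[u]\|_2^2.$$
\end{Lemma}

\begin{proof}
Put $k=\kappa[u]$, $\Phi(h)=\|\Delta_hu\|_4^4$ and $I=\int_0^\infty\Phi(h)h^{-3}dh$. Since $\Phi(h)=O(\min\{h^4,1\})$, we have $I<\infty$. Averaging the inequality $\|\Delta_hu\|_4\le\|\Delta_{h+s}u\|_4+\|\Delta_su\|_4$ over $s\in(0,r)$ gives
$$\sup_{0<h\le r}\Phi(h)\le\frac Cr\int_0^{2r}\Phi(s)\,ds.$$
Hence the integral in the statement is at most $CI$, and the numbers
$$a_j=2^{-j/2}\sup_{0<h\le2^j}\|\Delta_hu\|_4,\qquad j\in\mathbb Z,$$
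satisfy $\sum_ja_j^4\le CI$.

Let $v=\Delta_hu$ and $u^h=u+v$. Then $\Delta_hk=v_x+vu^h_y+uv_y$. Multiply by $v^2$ and integrate by parts. Since $\int v^2v_x=\int v^3v_y=0$,
$$\int v^2\Delta_hk=\int v^3u^h_y-\frac13\int v^3u_y=\frac23\int v^3u_y^h=\frac16\Phi'(h).$$
An integration by parts in $h$ now yields
\begin{equation}\label{e:khm}
I=3\int_0^\infty\Big(\int(\Delta_hu)^2\,\Delta_hk\Big)\frac{dh}{h^2}.
\end{equation}

Let $\Pi_j$ be the orthogonal projection of $L^2(\R^2)$ onto the frequencies $2^{-j}\le|\eta|<2^{1-j}$, where $\eta$ is dual to $y$. Put $k_j=\Pi_jk$. The inner integral in \eqref{e:khm} equals $\sum_j\int\Pi_j(v^2)\Delta_hk_j$.

Suppose $2^{i-1}<h\le2^i$. For $j\ge i$ we use
$$\|\Pi_j(v^2)\|_2\le2^ia_i^2,\qquad\|\Delta_hk_j\|_2\le C2^{i-j}\|k_j\|_2.$$
For $j<i$ we use $\|\Delta_hk_j\|_2\le2\|k_j\|_2$. The Fourier multiplier of $\Delta_{2^j}$ is bounded away from zero on the $j$th band, so
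$$\|\Pi_j(v^2)\|_2\le C\|\Delta_{2^j}(v^2)\|_2\le C\|v\|_4\|\Delta_{2^j}u\|_4\le C2^{(i+j)/2}a_ia_j.$$
Substituting in \eqref{e:khm} and applying the Cauchy--Schwarz inequality,
$$I\le C\sum_{i,j}2^{-|i-j|/2}(a_i^2+a_j^2)\|k_j\|_2\le CI^{1/2}\|k\|_2.$$
Thus $I\le C\|k\|_2^2$.
\end{proof}

For the slope of a profile, $\kappa[P]$ is controlled only in $L^1$. To reach $L^2$, we discard the points where the leaf cannot be touched from above by a fixed parabola. The measure of this set is estimated by the sliding method familiar from elliptic equations; see \cite{Sa}. A related smoothing of sublevel sets is used in \cite{DS}.

\begin{Lemma}\label{l:trunc}
Let $P$ be the slope of a planar profile $g$ and let $0<\rho\le1$. There are a closed set $G$ with $|Q\setminus G|\le16\rho$ and compactly supported Lipschitz functions $u_j$ such that $u_j\to P$ on $G\cap Q$ and $\|\kappa[u_j]\|_2^2\le C/\rho$.
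\end{Lemma}

\begin{proof}
Put $\gamma(\xi)=\rho(\xi,\xi^2/2)$ and
$$\hat g(z)=\max_{|\xi|\le2}g(z+\gamma(\xi)).$$
Let $G$ be the closed set of all points $z+\gamma(\xi)$ with $\xi$ a maximizer for $z$. The derivative of $g(z+\gamma(\xi))$ in $\xi$ is $\rho|g_y|(P-\xi)$. Hence a maximizer is interior, and at $z'=z+\gamma(\xi)$ the first and second order conditions read
\begin{equation}\label{e:contact}
\xi=P(z'),\qquad\rho\,\kappa[P](z')\le1.
\end{equation}
The map $z'\mapsto z'-\gamma(P(z'))$ has Jacobian $1-\rho\kappa[P]$, which lies in $[0,1]$ on $G$. The image of $G\cap Q$ contains $[-2+\rho,2-\rho]^2$. The area formula gives $|G\cap Q|\ge(4-2\rho)^2$, as required.

The function $\hat g$ is convex, and its gradient, where it exists, is a value of $\nabla g$. Its mollifications $g_j$ are therefore profiles, converging locally uniformly to $\hat g$. Let $q_j$ be their slopes and put $T_j(z)=z+\gamma(q_j(z))$. This map is proper and has Jacobian $1+\rho\kappa[q_j]\ge1$, so it is a diffeomorphism of $\R^2$. Its differential multiplies the vector $(1,q_j)$ by $1+\rho\kappa[q_j]$. Thus $P_j=q_j\circ T_j^{-1}$ satisfies
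$$|P_j|\le1,\qquad\kappa[P_j]\circ T_j=\frac{\kappa[q_j]}{1+\rho\kappa[q_j]}\in[0,1/\rho].$$
Since $\kappa[P_j]=(P_j)_x+(P_j^2/2)_y$, its integral over $[-3,3]^2$ is at most $15$. The integral of its square is then at most $15/\rho$.

Fix a smooth $\chi$ supported in $[-3,3]^2$, with $0\le\chi\le1$ and $\chi=1$ on $Q$. Set $u_j=\max\{-\chi,\min\{P_j,\chi\}\}$. Almost everywhere, $\kappa[u_j]$ equals $\kappa[P_j]$, $\kappa[\chi]$ or $\kappa[-\chi]$. Hence $\|\kappa[u_j]\|_2^2\le C/\rho$, and $u_j=P_j$ on $Q$.

Finally, let $z'\in G$. The function $\xi\mapsto g_j(z'-\gamma(\xi))$ is convex, because $g_j$ is convex and decreasing in $y$. Its derivative vanishes at $P_j(z')$, which is thus a minimizer. Any cluster point $\bar\xi$ of $(P_j(z'))$ consequently satisfies
$$\hat g(z'-\gamma(\bar\xi))=\min_\xi\hat g(z'-\gamma(\xi))\le g(z'),$$
where the inequality holds because $z'\in G$. So $\bar\xi$ is a maximizer for the point $z'-\gamma(\bar\xi)$, and \eqref{e:contact} gives $\bar\xi=P(z')$.
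\end{proof}

\begin{proof}[Proof of Theorem \ref{th:four}]
First let $P$ be the slope of a planar profile, and put $Q'=[-3/2,3/2]^2$. For $m\ge0$, take $G_m$ and $u_{m,j}$ from Lemma \ref{l:trunc} with $\rho=2^{-m}$. By Lemma \ref{l:burgers} and Fatou's lemma, the functions
$$W_m(r)=\liminf_j\sup_{0<h\le r}\|\Delta_hu_{m,j}\|_4$$
satisfy $\int_0^\infty W_m^4\,r^{-3}dr\le C2^m$.

For $0<h\le r\le1/2$, let $E_m$ be the set of $z\in Q'$ such that $z$ and $z+(0,h)$ both lie in $G_m$, and put $E_{-1}=\emptyset$. Then
$$\|\Delta_hP\|_{L^4(E_m)}\le W_m(r),\qquad|Q'\setminus E_{m-1}|\le C2^{-m}.$$
The sets $E_m\setminus E_{m-1}$ cover almost all of $Q'$. H\"older's inequality on each gives
$$W(r):=\sup_{0<h\le r}\|\Delta_hP\|_{L^p(Q')}\le C\sum_{m\ge0}2^{-m(1/p-1/4)}W_m(r).$$
As $p<2$, it follows that
$$\Big(\int_0^{1/2}W(r)^4\frac{dr}{r^3}\Big)^{1/4}\le C\sum_{m\ge0}2^{-m(1/p-1/2)}\le C.$$

For a profile on $\R^n$, apply this bound in the planes parallel to the axes $x_i$ and $y$. Minkowski's integral inequality, with $p\le4$, gives the same bound for vertical increments of $P$ in $L^p(\frac32B)$. For smooth strongly convex $f$, Lemma \ref{l:chart} transfers it to the increments of $F_\alpha(\nu)$ in each direction $v_{\alpha,l}$.

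Every $h\in\R^n$ can be written as $\sum_lt_lv_{\alpha,l}$ with $\sum_l|t_l|\le C|h|$. For $|h|$ below a dimensional constant, the corresponding intermediate translates of $B$ stay in $\frac32B$. Summing over $l$ and $\alpha$ bounds the integral in the theorem over small $r$, and the remaining part is bounded because $|\nu|=1$. Lemma \ref{l:approx}(ii) extends the estimate to admissible $f$.
\end{proof}

\begin{Remark}\label{rem}
In the plane, the slope solves the Burgers equation with source $\kappa[P]$. For continuous solutions with a \emph{bounded} source, local $1/2$-H\"older continuity is known, as is a little-$o$ improvement almost everywhere; see \cite{CMP} and its references. Here that hypothesis would mean that the level curves have bounded curvature. The estimates of \cite{GP} for entropy solutions allow jumps, but give the smoothness exponent $1/3$.

The expression $\kappa[u]$ is also the intrinsic gradient of a graph in the first Heisenberg group. Naor and Young \cite{NY} proved that the perimeter of a set in this group controls the $L^4$ norm of its vertical perimeter, and that $4$ is optimal. Their inequality corresponds to the case $p=1$ of Theorem \ref{th:four}. Lemma \ref{l:burgers} is a close relative of it and of the strong geometric lemma in \cite{CLY}. Our proof uses neither result. The construction below adapts the idea in \cite{NY} of superposing bumps at widely separated scales. We perturb the curvature multiplicatively in order to preserve convexity.
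\end{Remark}

\begin{Theorem}\label{th:example}
Let $0<a_j\le1$ and $\sum_{j\ge1}a_j^4<\infty$. There are a continuous quasiconvex function $f:\R^n\to\R$ without minimizers, a constant $c>0$, and positive scales with $r_1\le1/2$ and $r_{j+1}\le r_j/2$, such that $\nu$ is everywhere defined and continuous and
$$w_1(r_j)\ge c\,a_j\sqrt{r_j}\qquad\text{for all }j.$$
\end{Theorem}

\begin{proof}
We work in the plane first. Let $D=(-1/4,1/4)^2$. Consider the smooth functions $\phi(x,t)$ with $\phi_{xx}>0$ and $\phi_t>0$ which equal $t+x^2/2$ outside a compact subset of $D$. The map $(x,t)\mapsto(x,\phi(x,t))$ is a diffeomorphism of $\R^2$. It sends $D$ onto a set $V\subseteq\frac12B$ that does not depend on $\phi$. Write its inverse as $(x,\tau(x,y))$ and put
$$P(x,y)=\phi_x(x,\tau(x,y)),\qquad M(\phi)=\int_D\sqrt{\phi_{xx}}\,\phi_t\,dx\,dt.$$

We describe one perturbation. Fix $0<\sigma\le1/2$ and a small $\varepsilon\in(0,1/20)$. Divide $D$ into squares $R$ on which $\phi_{xx}$ and $\phi_t$ are at most $1+\varepsilon$ times their respective infima $k_R$ and $m_R$. Choose a smooth cutoff $0\le\chi_R\le1$, compactly supported in the interior of $R$ and equal to $1$ on a square $R'$ with $|R'|\ge(1-\varepsilon)|R|$. On $R$ put
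$$\tilde\phi=\phi+\frac r2\chi_R\cos\theta,\qquad\theta=\sqrt{\frac{2\sigma k_R}r}\,x+\frac{m_R}r\,t,$$
and put $\tilde\phi=\phi$ outside $D$. As $r\downarrow0$ with everything else fixed, we have uniformly
\begin{align*}
\tilde\phi_{xx}&=\phi_{xx}-\sigma k_R\chi_R\cos\theta+O(\sqrt r),\\
\tilde\phi_t&=\phi_t-\tfrac12m_R\chi_R\sin\theta+O(r),\\
\tilde\phi_x&=\phi_x-\sqrt{\sigma k_Rr/2}\,\chi_R\sin\theta+O(r).
\end{align*}
Thus $\tilde\phi$ belongs to our class for small $r$. Moreover $\tilde\phi,\tilde\phi_x,\tilde\tau,\tilde P$ converge uniformly to $\phi,\phi_x,\tau,P$.

Since $\sqrt{1-s}\ge1-s/2-s^2/2$ for $|s|\le1$,
$$\frac1{2\pi}\int_0^{2\pi}\sqrt{1-\sigma\cos\theta}\,\big(1-\tfrac12\sin\theta\big)\,d\theta\ge1-\frac{\sigma^2}4.$$
Averaging the fast oscillation on each $R'$ gives
$$\liminf_{r\downarrow0}M(\tilde\phi)\ge(1-\sigma^2/4)\sum_R|R'|\sqrt{k_R}\,m_R.$$
Choosing first $\varepsilon$ and then $r$ small, we obtain
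\begin{equation}\label{e:mass}
M(\tilde\phi)\ge(1-\sigma^2)M(\phi).
\end{equation}

For small $r$ we also have $0.4\,m_R\le\tilde\phi_t\le1.6\,m_R$ on $R$. Increasing $y=\tilde\phi(x,t)$ by $r$, at fixed $x$, therefore increases $\theta$ by an amount in $[0.625,2.5]$, as long as $(x,t)$ stays in $R'$. If initially $\theta$ is within $0.1$ of $\pi/2$ modulo $2\pi$, then $\sin\theta$ decreases by at least $\cos0.1-\cos0.525>0.1$. Meanwhile $\phi_x$ changes by $O(r)$.

After we remove a boundary strip of width $O(r)$, such initial points still occupy a fixed positive proportion of $R'$. Their image in the $(x,y)$ plane has area at least a fixed multiple of $m_R|R'|$. Summing over $R$, we get for small $r$
\begin{equation}\label{e:lower}
\|\Delta_r\tilde P\|_{L^1(V)}\ge c_0\sqrt{\sigma r}\,M(\phi),
\end{equation}
with an absolute constant $c_0>0$.

Starting from $\phi^0=t+x^2/2$, perform this perturbation successively with $\sigma_j=a_j^2/2$ and scales $r_j$. Denote the resulting functions by $\phi^j,\tau^j,P^j$. By \eqref{e:mass} and $\sum_j\sigma_j^2<\infty$,
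$$M(\phi^j)\ge\mu:=M(\phi^0)\prod_i(1-\sigma_i^2)>0.$$
Choose the scales decreasing so fast that $\phi^j,\phi^j_x,\tau^j,P^j$ converge uniformly to limits $\phi,\phi_x,\tau,P$, with
$$4|V|\,\|P-P^j\|_\infty\le c_0\mu\sqrt{\sigma_jr_j}\qquad\text{for all }j.$$
Then \eqref{e:lower} gives $\|\Delta_{r_j}P\|_{L^1(V)}\ge\frac12c_0\mu\sqrt{\sigma_jr_j}$.

The identities $\tau(x,\phi(x,t))=t$ and $\phi(x,\tau(x,y))=y$ pass to the limit. Hence each $\phi(x,\cdot)$ is an increasing homeomorphism of $\R$. The continuous function $f=-\tau$ has no minimizers, and its sublevel sets are the epigraphs of the convex $C^1$ functions $\phi(\cdot,t)$. Each is the closure of the corresponding strict sublevel set, so these are also the adjusted sublevel sets. Therefore $\nu=(P,-1)/\sqrt{1+P^2}$. Since $P$ is bounded on $2B$, the increments of $\nu$ and $P$ are comparable there, which proves the theorem for $n=2$.

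For $n>2$, let $f$ be independent of the remaining variables. The lower bound persists because $V\subseteq\frac12B$.
\end{proof}

For $0<s<1$, $1\le p<\infty$ and $1\le q\le\infty$, consider the local Besov seminorm
$$[\nu]_{s,p,q}=\|r^{-s}w_p(r)\|_{L^q((0,1),\,dr/r)}.$$

\begin{Theorem}\label{th:besov}
The following are equivalent.
\begin{enumerate}
\item[(a)] $[\nu]_{s,p,q}$ is bounded uniformly over all admissible functions on $\R^n$.
\item[(b)] $[\nu]_{s,p,q}$ is finite for every continuous quasiconvex $f:\R^n\to\R$ without minimizers.
\item[(c)] One of these conditions holds:
$$s<\min\{\tfrac12,\tfrac1p\};\qquad s=\tfrac12,\ p<2,\ q\ge4;\qquad s=\tfrac1p,\ p\ge2,\ q=\infty.$$
\end{enumerate}
\end{Theorem}

\begin{proof}
Estimate \eqref{e:wp} gives (a) in the first and third cases of (c). In the second, it gives (a) for $q=\infty$, Theorem \ref{th:four} gives it for $q=4$, and the intermediate exponents follow. Clearly (a) implies (b).

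Assume (b). The function $f(x)=|x_1|-x_2$ has $w_p(r)\ge cr^{1/p}$ for $r\le1$. Hence $s\le1/p$, and equality forces $q=\infty$.

Next apply Theorem \ref{th:example} with $a_j=j^{-1/4}/\log(j+2)$. The function $w_p$ is nondecreasing, $w_1\le Cw_p$, and the intervals $(r_j,2r_j)$ are disjoint. Thus (b) requires $(a_jr_j^{1/2-s})\in\ell^q$. As $r_j\le2^{-j}$, we obtain $s\le1/2$, and equality forces $q\ge4$. These restrictions together are (c).
\end{proof}

In particular, the unit normal field of a continuous quasiconvex function need not have locally bounded variation, even when it is continuous.

Changing the base does not help. Let $A'$ be any upper semicontinuous compact base of $N^a$ for one of the two functions in the last proof, for instance the base constructed in \cite{CG}. The set $A'(2B)$ is compact and omits the origin, so $u\mapsto u/|u|$ is Lipschitz on it. The increments of any measurable selection of $A'$ therefore dominate a positive multiple of those of $\nu$, and the restrictions in (c) apply to that selection as well.

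\end{document}
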